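# Split-delivery routing without additional variables: Tight bounds on the number of inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study edge-variable models of the split-delivery vehicle routing problem (SDVRP) and its multi-depot version (MDSDVRP). The known models have integer points that overload a vehicle or send it to a wrong depot. We determine how many linear inequalities are needed in the worst case to remove these points without adding variables. The inequalities may depend on the costs only through each customer's closest depot, and they need only retain one optimal solution for every metric cost vector. For $n$ customers and one depot, the answer is the Bell number $B_n$ up to a factor $2^{o(n)}$. For any fixed number of depots it is $n^{n+o(n)}$. Enforcing only the return of vehicles to their own depots takes $n^{n/2+o(n)}$ inequalities for any fixed number of at least two depots. Without split deliveries, $2^{O(n)}$ inequalities suffice in these cases. We also show that, for fixed $0<\varepsilon\le 1/8$ and infinitely many $n$, fewer than $n^{\varepsilon n/2}$ inequalities cannot guarantee an integer optimum above $3/4+\varepsilon$ times the true optimum.

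**Keywords:** vehicle routing, multi-depot, split-delivery, valid inequalities, relaxation complexity

## 1 Introduction

Routing problems in which each customer is visited once have integer programming formulations with one variable per edge. Rounded capacity constraints enforce the vehicle capacity (Laporte et al., 1985), and path-elimination constraints keep vehicles from changing depots (Belenguer et al., 2011). For $n$ customers and a fixed number of depots, both families have $2^{O(n)}$ members.

In the *split-delivery vehicle routing problem (SDVRP)* of Dror and Trudeau (1990), edge variables do not tell how the routes meeting at a customer continue. The model of Belenguer et al. (2000) is therefore only a relaxation. Exact methods either test its integer points and remove the infeasible ones during the search (Archetti et al., 2014; Ozbaygin et al., 2018; Bianchessi and Irnich, 2019), or they use more variables (Munari and Savelsbergh, 2022).

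Gouveia et al. (2021) showed that the *multi-depot split-delivery vehicle routing problem (MDSDVRP)* has a second difficulty of this kind. They introduced new capacity and depot-consistency constraints and proved that these enforce neither the capacities nor the return of vehicles to their depots. They asked whether other linear inequalities can guarantee the latter with few or no additional variables.

We determine how large such a system has to be. The closest earlier work is that of Kaibel and Weltge (2015), who built on Jeroslow (1975) and introduced *hiding sets* to bound the size of integer programs without additional variables. They proved that traveling salesman tours, spanning trees and forests each need $2^{\Theta(n)}$ inequalities. We know of no earlier superexponential bound for split-delivery routing.

An *instance* consists of a set $C$ of $n$ customers with positive integer demands $q_i$, a set $D$ of $m$ depots, and $K$ vehicles of integer capacity $Q$, where $KQ\ge\sum_i q_i$. It also specifies a depot $\nu(i)$ for each customer $i$. The costs are not part of the instance. A *metric cost vector* consists of nonnegative symmetric distances on $C\cup D$ that satisfy the triangle inequality and make $\nu(i)$ a closest depot of $i$.

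A route leaves a depot, visits one or more distinct customers, and returns to the same depot. Single-customer routes to $i$ start at $\nu(i)$. A *solution* consists of at most $K$ routes that can deliver all demands with at most $Q$ units per route. The SDVRP is the case $m=1$.

### 1.1 Scientific contribution and outline

All results concern systems of linear inequalities in the variables of Gouveia et al. (2021). A system is chosen for an instance and must retain at least one optimal solution for every metric cost vector. We prove the following worst-case bounds.

- An exact formulation of the SDVRP needs $B_n2^{-o(n)}$ inequalities, and $O(nB_n)$ suffice. Here $B_n$ is the number of partitions of an $n$-element set.
- For fixed $m$, the smallest exact formulation of the MDSDVRP has $n^{n+o(n)}$ inequalities.
- For fixed $m\ge2$, depot-consistency alone needs $n^{n/2+o(n)}$ inequalities, and this many suffice.
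- Even for the SDVRP, guaranteeing an integer optimum above a fixed fraction greater than $3/4$ of the true optimum needs $n^{\Omega(n)}$ inequalities.

The lower bounds allow arbitrary coefficients, dominance rules and symmetry breaking. They use only demands smaller than $Q$, and they hold for every feasible fleet size. They concern the size of a formulation and do not bound the number of cuts generated in one run of a branch-and-cut algorithm.

Section 2 defines the systems considered and gives the tools for the lower bounds. Section 3 treats capacities, Section 4 treats depot-consistency, and Section 5 concludes. The appendix contains all proofs.

### 1.2 Solution properties

Let $T$ be a tree on a set $S\subseteq C$ whose total demand is a multiple of $Q$. For an edge $e$ of $T$ incident to $u$, the *branch* of $e$ at $u$ is the node set of the component of $T-e$ that does not contain $u$. The *load* $\ell_u(e)\in[0,Q)$ is the demand of this branch modulo $Q$. We call $T$ *regular* if no load is zero. Two edges $e,f$ at $u$ are *compatible* if $\ell_u(e)+\ell_u(f)\le Q$. We also define the integer

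$$\zeta_u=\frac1Q\Big(q_u+\sum_{e\in T:\,u\in e}\ell_u(e)\Big).$$

A collection of routes *covers* $T$ if it visits only customers in $S$, traverses each edge of $T$ once, and uses no other edge between customers. A route *joins* two edges at $u$ if it traverses both.

**Property 1.** *Routes that cover a regular tree on $S$ can serve $S$ with all vehicles full if and only if each $u\in S$ is visited by exactly $\zeta_u$ of them and all joined pairs are compatible.*

To handle arbitrary sets $S$, fix an order of $C$. The *padded demands* $q^S$ arise by raising the demand of the first customer of $S$ by the least amount that makes the total a multiple of $Q$. A solution is *normal* if it satisfies three conditions:

1. Its edges between customers form a forest on $C$, and each is traversed once.
2. Each tree of this forest, with node set $S$, is regular for $q^S$, and its routes can deliver $q^S$ with all vehicles full.
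3. For each customer $u$ and depot $d$, the pairs joined at $u$ by routes of $d$ form a maximum matching of compatible pairs among the forest edges at $u$ used by routes of $d$. Compatibility refers to the padded demands.

The first condition comes from the cycle-elimination argument of Dror and Trudeau (1990), which Gouveia et al. (2021) also use.

**Property 2.** *For every metric cost vector, some optimal solution is normal.*

### 1.3 Notation

*Customer edges* connect two customers, and *depot edges* connect a depot and a customer. We write $E(S)$ for the edges inside $S$ and $\delta(S)$ for those with exactly one end in $S$. The customer and depot edges in $\delta(S)$ form $\delta_C(S)$ and $\delta_D(S)$. Sums are abbreviated as in $x(A)=\sum_{e\in A}x_e$.

For a set $A$ of tree edges at $u$, let $\operatorname{def}_u(A)$ be the number of edges of $A$ left unmatched by a maximum matching of compatible pairs. Adding one edge to $A$ changes this number by exactly one.

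An assignment of $kL$ labeled objects to $k$ labeled places is *balanced* if every place receives $L$ objects. The number of balanced assignments is

$$A(k,L)=\frac{(kL)!}{(L!)^k}.$$

## 2 Basic model and formulation size

We use the variables of Gouveia et al. (2021). Variable $x_e$ counts the traversals of edge $e$ by multi-customer routes, $y_i$ counts the single-customer routes to $i$, and $z_v$ counts the routes containing node $v$. We call $(x,y,z)$ the *vector* of a solution. Vectors of normal solutions satisfy the following part of their model, in which (1e) is a rewritten symmetry breaking constraint.

$$
\begin{aligned}
x(\delta(i))+2y_i&=2z_i &&\forall i\in C &&\text{(1a)}\\
x(\delta(d))+2y(\nu^{-1}(d))&=2z_d &&\forall d\in D &&\text{(1b)}\\
z(D)&\le K && &&\text{(1c)}\\
x(E(S))&\le |S|-1 &&\forall\, \emptyset\ne S\subseteq C &&\text{(1d)}\\
x(\delta_D(i))&\le x(\delta_C(i)) &&\forall i\in C &&\text{(1e)}\\
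x,y&\ge0 && &&\text{(1f)}
\end{aligned}
$$

A finite system of linear inequalities in $(x,y,z)$ is called

- *safe* if, for every metric cost vector, the vector of at least one optimal solution satisfies it;
- *exact* if it is safe and each of its integer points is the vector of a solution;
- *depot-consistent* if it is safe and, at each of its integer points, $x$ describes a multigraph that decomposes into closed walks containing exactly one depot each.

Let $\operatorname{ex}(n,m)$ be the smallest number of inequalities in an exact system, maximized over all instances with $m$ depots and at most $n$ customers. Define $\operatorname{dc}(n,m)$ in the same way for depot-consistent systems.

A safe system may discard feasible solutions, as (1d) does. It must, however, retain every *essential* vector, meaning a vector that is the only optimal one for some metric cost vector. The next lemma is the hiding-set argument of Kaibel and Weltge (2015), applied to essential vectors.

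**Lemma 1.** *Let $H$ be a set of points such that any two distinct $p,p'\in H$ satisfy $p+p'=X+X'$ for some essential vectors $X,X'$. Then each inequality of a safe system is violated by at most one point of $H$.*

We obtain essential vectors from *block instances*. Their customers are divided into blocks of $N$ customers each. Every customer has an integer *nominal demand* $\hat q_i$, and the nominal total of each block is a multiple of $Q$. One *marked* customer per block has demand $\hat q_i+1/N-1$, and all others have demand $\hat q_i+1/N$. Multiplying the demands and $Q$ by $N$ gives integer data, but we calculate with the unscaled numbers.

The demand of a nonempty set of unmarked customers in one block exceeds its nominal demand by an amount in $(0,1)$. A set of customers has integer demand only if its cardinality is a multiple of $N$. In particular, every spanning tree of a block is regular. We put $K_0=q(C)/Q$ and allow any $K\ge K_0$.

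**Lemma 2.** *In a block instance, let $F$ consist of one spanning tree for each block. Let $w\ge0$ be weights on the depot edges with $w_{\nu(i)i}=0$ for all $i$. Consider the vectors of solutions with $K_0$ routes that traverse each edge of $F$ once and no other customer edge. If $X$ is the unique minimizer of $\sum_e w_ex_e$ among them, then $X$ is essential.*

## 3 Capacity constraints

### 3.1 Lower bounds

Let $k\ge3$ be odd and $L\ge1$. The first instance has one block of $n=k(L+1)+2$ customers, capacity $Q=2R$ with $R=3n$, and a depot $0$ with $\nu\equiv0$.

| Customers | Number | Nominal demand |
|---|---|---|
| hub $h$ (marked) | $1$ | $3k-3$ |
| heavy customer $g$ | $1$ | $R+3$ |
| collectors | $k$ | $R-3+2L$ |
| mobile customers | $kL$ | $Q-2$ |

Connect $g$ and all collectors to the hub, and connect each mobile customer to one collector. The vehicle serving $g$ can continue through the hub only to a collector that has more than $L$ mobile customers. Balanced assignments therefore yield infeasible points, and moving any one mobile customer repairs them.

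**Theorem 1.** *For any number $m\ge1$ of depots, every exact system for this instance has at least $A(k,L)$ inequalities.*

The infeasible points behind Theorem 1 are nearly feasible. A second construction shows that a small system also admits points that are much cheaper than any solution.

**Theorem 2.** *Let $0<\varepsilon\le1/8$. For infinitely many $n$ there is an SDVRP instance with $n$ customers and the following property. Every safe system with fewer than $n^{\varepsilon n/2}$ inequalities has, for some metric cost vector, an integer point whose cost is at most $3/4+\varepsilon$ times the positive optimal value.*

### 3.2 A formulation of matching size

Suppose that $D=\{0\}$. Choose a customer $u$ and a possibly empty collection of disjoint nonempty sets $S_1,\dots,S_j\subseteq C\setminus\{u\}$. Put $S=\{u\}\cup S_1\cup\dots\cup S_j$ and

$$\Delta(x)=x(\delta_C(S))+\sum_{i=1}^j\Big(2|S_i|-1-x(E(S_i))-x(E(S_i\cup\{u\}))\Big).$$

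At an integer point of (1), $\Delta$ is a nonnegative integer that vanishes exactly when $S_1,\dots,S_j$ are the branches at $u$. The loads at $u$ are then the residues of $q^S(S_1),\dots,q^S(S_j)$ modulo $Q$.

If one of these residues is zero, we impose $\Delta(x)\ge1$. Otherwise they determine $\zeta_u$ and the value $\eta_u$ of $\operatorname{def}_u$ on all tree edges at $u$. For a sufficiently large $M$, we then impose

$$|z_u-\zeta_u|\le M\Delta(x),\qquad |x_{0u}-\eta_u|\le M\Delta(x).\tag{2}$$

**Theorem 3.** *For every SDVRP instance, these at most $4nB_n$ linear inequalities together with (1) form an exact system.*

**Corollary 1.** $B_n2^{-o(n)}\le\operatorname{ex}(n,1)\le O(nB_n)$.

## 4 Depot-consistency constraints

### 4.1 Lower bound

Let $k\ge2$ and $L\ge1$. The next instance has two identical blocks of $N=k(L+4)-1$ customers and capacity $Q=50N$. Two of the depots are named $1$ and $2$. Each block consists of the following customers.

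| Customers | Nominal demand | $\nu$ |
|---|---|---|
| $v_0$ | $10$ | $1$ |
| collectors $v_1,v_3,\dots,v_{2k-1}$ | $10+2L$ | $1$ |
| switches $v_2,v_4,\dots,v_{2k-2}$ | $Q-1$ | $2$ |
| $v_{2k}$ (marked) | $Q-20k$ | $2$ |
| $a_t$, one for each switch $v_t$ | $Q-10t$ | $1$ |
| $b_t$, one for each switch $v_t$ | $10t+11$ | $2$ |
| $kL$ mobile customers | $Q-2$ | $1$ |

In the infeasible points, one vehicle per block travels from depot 1 along $v_0,\dots,v_{2k}$ to depot 2. Moving a mobile customer between collectors changes the loads along this path and permits a repair at a switch. Opposite moves permit repairs with opposite effects on the depot edges, so the two repairs cancel in Lemma 1.

**Theorem 4.** *For any number $m\ge2$ of depots, every depot-consistent system for this instance has at least $A(k,L)$ inequalities.*

### 4.2 Formulations of matching size

The construction uses two blocks because every depot must have even degree. This halves the exponent, and the next theorem shows that the loss is unavoidable.

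**Theorem 5.** *Fix $m$. Every instance with $m$ depots and $n$ customers has an exact system with $n^n2^{O(n)}$ inequalities and a depot-consistent system with $n^{n/2}2^{O(n)}$ inequalities.*

**Corollary 2.** *For fixed $m\ge1$, $\operatorname{ex}(n,m)=n^{n+o(n)}$. For fixed $m\ge2$, $\operatorname{dc}(n,m)=n^{n/2+o(n)}$.*

The multi-leg constraints of Gouveia et al. (2021) are indexed by a customer set and a choice of at most one customer per depot. There are at most $2^n(n+1)^m$ of each type. For fixed $m\ge2$, no choice of coefficients can make families of this size depot-consistent on all instances.

More generally, a family indexed by $j$ customer sets has at most $2^{jn}$ members. In the worst case it needs $j\ge(1/2-o(1))\log_2n$ for depot-consistency and $j\ge(1-o(1))\log_2n$ for exactness.

## 5 Conclusions

For a fixed number of depots, split deliveries raise the worst-case size of an exact formulation without additional variables from $2^{O(n)}$ to $n^{n+o(n)}$. The integer points of (1) have only $n^n2^{O(n)}$ different supports, and the feasibility cuts of Gouveia et al. (2021) are indexed by these supports. In the worst case, no exact system is therefore smaller than a list with one cut per support by more than a factor $n^{o(n)}$.

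The formulations in Theorems 3 and 5 use large constants and serve only to show that the lower bounds are tight. We make no claim about their computational value. Two questions remain open. One is whether $2^{O(n)}$ inequalities can guarantee the fraction $3/4$ in Theorem 2. The other is how the required size behaves when the number of depots grows with $n$.

# Appendix

## A Proofs

### A.1 Proofs of Section 1.2 (solution properties)

*Proof of Property 1.* Suppose that all vehicles are full, and let $e$ be a tree edge at $u$. Every route meeting the branch of $e$ at $u$ stays inside it, except for the route traversing $e$. That route thus delivers to the branch an amount in $[0,Q]$ congruent to $\ell_u(e)$ modulo $Q$. By regularity, the amount equals $\ell_u(e)$.

Consequently, a route visiting $u$ delivers to $u$ the amount $Q$ minus the loads at $u$ of its tree edges incident to $u$. These amounts are nonnegative exactly when all joined pairs are compatible. They sum to $q_u$ exactly when $u$ has $\zeta_u$ visits.

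Conversely, suppose that both conditions hold, and use these amounts as deliveries. Regularity gives $\ell_u(e)+\ell_v(e)=Q$ for each tree edge $e=\{u,v\}$. A route with $j$ customers therefore delivers $jQ-(j-1)Q=Q$. □

*Proof of Property 2.* Choose an optimal solution with the fewest customer visits and, subject to this, the fewest multi-customer routes. Every feasible delivery plan for its routes is positive at every visit. Otherwise we could skip that visit at no extra cost, deleting the route if it becomes empty and moving it to $\nu(i)$ if only customer $i$ remains.

Consider the bipartite incidence graph of routes and customers. Along a cycle, we could alternately raise and lower deliveries until one becomes zero. The graph is therefore a forest. A component with $s$ customers and $r$ routes has $s+r-1$ visits. Its routes thus connect its $s$ customers with $s-1$ traversals of customer edges, which proves condition 1.

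Let $S$ be the customer set of a component. Take a route visiting the first customer of $S$ and a plan minimizing the amount carried by this route. All other routes of the component are full, since otherwise we could shift a small amount along a path of the incidence graph. The chosen route carries an amount in $(0,Q]$, so its spare capacity equals the padding. After adding the padding, all vehicles are full. The route traversing a tree edge delivers a positive amount on both sides of it, and hence less than $Q$ on each. The tree is therefore regular for $q^S$, which proves condition 2.

Suppose that condition 3 fails at $u$ and $d$, and that a matching with $j\ge1$ more pairs exists. Cut the multi-customer routes of $d$ at $u$ and reconnect the parts according to this matching. Close each unmatched part with the edge $\{d,u\}$. The parts lie in different branches, so we obtain routes again. There are now $j$ fewer routes and $2j$ fewer traversals of $\{d,u\}$.

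Add $j$ single-customer routes to $u$. The number of routes and all numbers of visits are as before, and the cost has not increased. Property 1 shows that the new routes can deliver $q^S$, and hence $q$. There are fewer multi-customer routes, a contradiction. □

### A.2 Proofs of Section 2 (formulation size)

*Proof of Lemma 1.* If $p$ and $p'$ violate the same inequality, then so does their midpoint. This is also the midpoint of $X$ and $X'$, which both satisfy the system. □

*Proof of Lemma 2.* Let $W$ exceed every weight and the total weight of $X$, and put $M=nW$. Give the edges of $F$ cost $W$ and all other customer edges cost $2W$. Give a depot edge $e$ cost $M+w_e$, and put distinct depots at distance $M$. This is a metric cost vector, and $X$ costs less than

$$2K_0M+(|F|+1)W\le 2K_0M+M.$$

A solution with more than $K_0$ routes costs at least $2K_0M+2M$. In a solution with $K_0$ routes, all vehicles are full. Each component formed by its customer edges then has integer demand, and hence at least $N$ customers. The solution thus uses at least $n-n/N=|F|$ distinct customer edges.

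These edges cost at least $(|F|+1)W$ unless they are exactly the edges of $F$, each traversed once. In that remaining case the cost is a constant plus $\sum_ew_ex_e$. Hence $X$ is the only optimal vector. □

### A.3 Proofs of Section 3 (capacity constraints)

*Proof of Theorem 1.* Summing the demands gives $K_0=kL+(k+1)/2$. For an assignment $f$ of mobile customers to collectors, let $j_s=|f^{-1}(s)|$. Let $T_f$ consist of the edge $\{g,h\}$, the edges from $h$ to all collectors, and the edges $\{v,f(v)\}$.

Define a point $p(f)$ whose customer edges are those of $T_f$, each with value one. Put $x_{0v}=1$ for $v=g$ and for all mobile customers $v$, and $x_{0s}=j_s+1$ for collectors $s$. All other depot edges and $y$ are zero, and $z$ is given by (1a) and (1b). This point is integer, has $z(D)=K_0$, and depends affinely on the incidence vector of $f$.

We only use assignments with $|j_s-L|\le1$ for all $s$. Their loads at the hub lie in the following intervals.

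| Edge from $h$ to | Load at $h$ |
|---|---|
| $g$ | $(R+3,R+4)$ |
| $s$ with $j_s=L-1$ | $(R-1,R)$ |
| $s$ with $j_s=L$ | $(R-3,R-2)$ |
| $s$ with $j_s=L+1$ | $(R-5,R-4)$ |

Any two collector edges are thus compatible at $h$. The edge $\{g,h\}$ is compatible with $\{h,s\}$ exactly when $j_s=L+1$. At a collector, all loads exceed $R$, so no two edges are compatible there.

The branch containing collector $s$ has demand $j_sQ+\ell_h(\{h,s\})$. It follows that $\zeta_s=j_s+1$ and $\zeta_h=(k+1)/2$. All other customers have $\zeta_u=1$.

Let $f$ be balanced. A solution with vector $p(f)$ would have $K_0$ full vehicles. Since no depot edge at $h$ is used, it would join $\{g,h\}$ to a collector edge, contrary to Property 1. So $p(f)$ is not the vector of a solution.

Now let $\tilde f$ arise from a balanced assignment by moving one mobile customer to another collector $s^*$. Take the routes $(0,v,\tilde f(v),0)$ for all mobile customers $v$ and the route $(0,g,h,s^*,0)$. Pair the other collectors arbitrarily and add a route $(0,s,h,s',0)$ for each pair. By Property 1, this is a solution with vector $p(\tilde f)$.

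To see that $p(\tilde f)$ is essential, give weight zero to the edges of depot $0$ and weight one to all other depot edges. Consider a solution of weight zero with $K_0$ routes that covers $T_{\tilde f}$. Property 1 fixes $z_u$, and hence $x_{0u}+2y_u$, at every customer $u$. Except at collectors, this sum is at most one, which determines both terms. At a collector no edges can be joined, so $x_{0s}=j_s+1$ and $y_s=0$. The vector is therefore $p(\tilde f)$, and Lemma 2 applies.

Finally, let $f\ne f'$ be balanced, and choose $v$ with $f(v)\ne f'(v)$. Exchanging these two values gives assignments $\tilde f,\tilde f'$ of the kind just considered, and

$$p(f)+p(f')=p(\tilde f)+p(\tilde f').$$

By Lemma 1, each of the $A(k,L)$ infeasible points needs its own inequality. □

*Proof of Theorem 2.* Let $k$ be large, and put $t=2\lfloor4\varepsilon k\rfloor\le k$, $R=7k^2$ and $Q=2R$. The instance has depot $0$ and one block of $n=6k+t+1$ customers. It contains a marked hub $h$ of nominal demand $2kt$ and $t$ *fillers* of nominal demand $R-2k$. For each $\sigma\in\{-1,1\}$ and $i\in\{1,\dots,k\}$, it also contains three customers with

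$$\hat q(a_i^\sigma)=R-2k-2+2\sigma i,\qquad \hat q(b_i^\sigma)=1,\qquad \hat q(g_i^\sigma)=2k+1-2\sigma i.$$

Then $K_0=k+t/2$.

For permutations $\pi,\tau$ of $\{1,\dots,k\}$, let $p(\pi,\tau)$ have value one on the edges

$$\{h,a_i^\sigma\},\quad\{a_i^\sigma,b_{\pi(i)}^\sigma\},\quad\{b_{\tau(i)}^\sigma,g_i^\sigma\},\quad\{g_i^\sigma,0\}\qquad\text{for all } i,\sigma,$$

and on the edges from each filler to $h$ and to $0$. All other edges and $y$ are zero, and $z$ is given by (1a) and (1b). These points are integer and satisfy

$$p(\pi,\pi)+p(\tau,\tau)=p(\pi,\tau)+p(\tau,\pi).\tag{3}$$

Put $\rho=\tau^{-1}\pi$. In $p(\pi,\tau)$, the branch at $h$ containing $a_i^\sigma$ has nominal demand $R+2o$, where $o=\sigma(i-\rho(i))$ is its *offset*.

**Essential points.** Call $\rho$ *spread* if $i-\rho(i)$ takes no value more than $t/2$ times. In this case $\rho^{-1}$ is spread too. For spread $\rho$, sort the offsets as $o_1\le\dots\le o_{2k}$. By symmetry, $o_{2k+1-j}=-o_j$. No value occurs more than $t$ times, so

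$$o_j+o_{2k+1-t-j}=o_j-o_{j+t}\le-1\qquad(1\le j\le2k-t).$$

Since $t$ is even, the map $j\mapsto2k+1-t-j$ pairs up the first $2k-t$ branches. Pair each remaining branch with a filler. All offsets are at most $k-1$, so every pair has nominal demand at most $Q-2$ and demand less than $Q$.

Serve each pair by one route through $h$, and deliver the remaining capacity to $h$. As $q(C)=K_0Q$, this is a solution with vector $p(\pi,\tau)$. By Property 1, every solution with $K_0$ routes covering the same tree has the same values $x_{0u}+2y_u\le1$, and hence the same vector. Lemma 2 with $w=0$ shows that $p(\pi,\tau)$ is essential. The same holds for $p(\tau,\pi)$.

**Counting.** At most $2k\binom{k}{t/2}(k-t/2)!=2k\cdot k!/(t/2)!$ permutations are not spread, and the identity is one of them. Greedy selection gives a set $\Pi$ of at least $(t/2)!/(2k)$ permutations such that $\tau^{-1}\pi$ is spread for all distinct $\pi,\tau\in\Pi$. Since $n\le7k+1$, for large $k$ we have

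$$|\Pi|\ge k^{(4\varepsilon-o(1))k}\ge n^{\varepsilon n/2}.$$

By (3) and Lemma 1, a safe system with fewer than $n^{\varepsilon n/2}$ inequalities is satisfied by some $p(\pi,\pi)$.

**Costs.** Take a star with center $h$ and $2k+1$ edges of length one. Put the depot and all fillers at one tip. Put each of the $2k$ *groups* $\{a_i^\sigma,b_{\pi(i)}^\sigma,g_i^\sigma\}$ at a tip of its own. With the resulting distances, $p(\pi,\pi)$ costs $6k+t$.

For any solution, consider the incidence graph between the groups and the routes visiting at least one group. A route visiting $j\ge1$ groups costs at least $2(j+1)$. Take a component with $s$ groups and $r$ routes. It has at least $s+r-1$ edges. Each group has demand greater than $Q/2$, so $2r\ge s+1$. The routes of the component therefore cost at least $2(s+2r-1)\ge4s$.

Hence the optimal value is at least $8k$, while $6k+t\le(3/4+\varepsilon)8k$. □

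The upper bounds use the following description. Label each forest edge of a normal solution with the depot $\gamma(e)$ of its route. Property 1 and condition 3 give, with respect to the padded demands,

$$z_u=\zeta_u,\qquad x_{du}=\operatorname{def}_u(\{e\ni u:\gamma(e)=d\})\qquad\forall u\in C,\ d\in D.\tag{4}$$

**Lemma 3.** *Consider an integer point of (1) whose trees are regular for their padded demands. If it satisfies (4) for some labeling $\gamma$, then it is the vector of a solution.*

*Proof.* At each customer, join the edges of each label according to a maximum matching of compatible pairs. This splits the forest into paths with one label each. Connect both ends of each path to the depot given by its label. By (4), each depot edge $e$ is used $x_e$ times.

Add $y_u$ single-customer routes to each $u$. By (1a)–(1c), customer $u$ has $z_u=\zeta_u$ visits and there are at most $K$ routes. Property 1 shows that these routes can deliver the padded demands, and hence the original ones. □

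*Proof of Theorem 3.* For each $u$, the collections $\{S_1,\dots,S_j\}$ correspond to the partitions of $C$, by placing all unused customers in the class of $u$. This gives at most $4nB_n$ inequalities.

The expression $\Delta$ is the sum of $x(\delta_C(S))$ and the slacks of (1d) for the sets $S_i$ and $S_i\cup\{u\}$. At an integer point of (1), it vanishes exactly when these sets are connected and no customer edge leaves $S$. In a forest, this means that the $S_i$ are the branches at $u$.

A normal solution satisfies the inequalities with $\Delta=0$ by regularity and (4). It satisfies those with $\Delta\ge1$ if $M$ is large, since there are finitely many solution vectors. The system is thus safe by Property 2.

Given an integer point of the system, apply the inequalities belonging to each customer and its actual branches. They show that all trees are regular and that (4) holds. Lemma 3 completes the proof. □

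*Proof of Corollary 1.* The upper bound follows from Theorem 3. For the lower bound, note that $A(k,L)$ is the largest of at most $\binom{k(L+1)}{k}\le(3(L+1))^k$ multinomial coefficients with sum $k^{kL}$. Hence

$$\ln A(k,L)\ge kL\ln k-k\ln(3(L+1)).\tag{5}$$

Take $L+1=\lceil\ln n\rceil$ and the largest odd $k$ with $k(L+1)+2\le n$. Then $k=(1+o(1))n/\ln n$ and $kL=n-k-O(\ln n)$. The right-hand side of (5) becomes

$$n\ln n-n\ln\ln n-n+o(n).$$

The same expansion holds for $\ln B_n$ (de Bruijn, 1958). Theorem 1 gives the claim. □

### A.4 Proofs of Section 4 (depot-consistency constraints)

*Proof of Theorem 4.* We describe one block and make identical choices in the other. For an assignment $f$ of mobile customers to collectors, let $T_f$ consist of the *spine* edges $e_t=\{v_t,v_{t+1}\}$ for $0\le t<2k$, the edges $\{a_t,v_t\}$ and $\{b_t,v_t\}$, and the edges $\{v,f(v)\}$.

**Infeasible points.** Let $p(f)$ have value one on $T_f$ and use the following depot edges:

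- one edge from depot 1 to each of $v_0$, the $a_t$, the switches and the mobile customers;
- $|f^{-1}(s)|$ edges from depot 1 to each collector $s$;
- one edge from depot 2 to each of $v_{2k}$, the $b_t$ and the switches.

All other edges and $y$ are zero, and $z$ is given by (1a) and (1b). Customers have even degree, and so do the depots because there are two blocks. Thus $p(f)$ is integer. It depends affinely on the incidence vector of $f$.

There are $2k-1$ edges between depot 2 and one block, and no customer edge leaves the block. A closed walk containing exactly one depot uses an even number of these $2k-1$ edges. Every depot-consistent system must therefore exclude $p(f)$.

**Exchange and loads.** Let $f\ne f'$ be balanced. After interchanging them if necessary, some mobile customer $v$ has $f(v)=v_\alpha$ and $f'(v)=v_\beta$ with $\alpha<\beta$. Obtain $f_{1}$ from $f$ by moving $v$ to $v_\beta$. Obtain $f_{-1}$ from $f'$ by moving $v$ to $v_\alpha$. Then

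$$p(f)+p(f')=p(f_1)+p(f_{-1}).\tag{6}$$

Fix $\sigma\in\{-1,1\}$ and consider $T_{f_\sigma}$. Let $\lambda_t$ be the demand, modulo $Q$, on the side of $e_t$ containing $v_0$. A switch together with $a_t$ and $b_t$ has nominal demand $2Q+10$. A collector together with $j$ mobile customers has nominal demand $jQ+10+2(L-j)$. Hence

$$\lambda_t=10(t+1)+\mu_t+\theta_t,\qquad 0<\theta_t<1,$$

where $\mu_t=2\sigma$ for $\alpha\le t<\beta$ and $\mu_t=0$ otherwise. The numbers $\lambda_t$ increase with $t$ and lie in $(2,Q/2)$.

At an inner spine node $v_t$, the edges $e_{t-1}$ and $e_t$ have loads $\lambda_{t-1}$ and $Q-\lambda_t$, so they are compatible. If $v_t$ has $j$ neighbors outside the spine, then $\zeta_{v_t}=j+1$. Every leaf $u$ of the tree has $\zeta_u=1$. The edge to a mobile customer has load greater than $Q-2$ at its collector and is compatible with no other edge there.

At a switch $v_t$ we have $\mu_{t-1}=\mu_t$. For some $\theta,\theta'\in(0,1)$,

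$$\lambda_{t-1}+q_{a_t}=Q+\mu_t+\theta,\qquad (Q-\lambda_t)+q_{b_t}=Q+1-\mu_t-\theta'.$$

This gives the first two of the following facts. The third holds because both loads exceed $Q/2$.

- (a) The edges $e_{t-1}$ and $\{a_t,v_t\}$ are compatible exactly when $\mu_t=-2$.
- (b) The edges $e_t$ and $\{b_t,v_t\}$ are compatible exactly when $\mu_t=2$.
- (c) The edges $e_t$ and $\{a_t,v_t\}$ are not compatible.

**Repair.** Let $s=v_{\alpha+1}$, $a=a_{\alpha+1}$ and $b=b_{\alpha+1}$. Obtain $X_\sigma$ from $p(f_\sigma)$ by setting $x_{1s}=1+\sigma$ and $x_{2s}=1-\sigma$ in both blocks and updating $z$ by (1b). By (6),

$$p(f)+p(f')=X_1+X_{-1}.\tag{7}$$

To realize $X_\sigma$, take the routes $(1,v,f_\sigma(v),1)$ for all mobile customers $v$. Add $(1,a_t,v_t,1)$ and $(2,b_t,v_t,2)$ for all switches $v_t\ne s$. Complete the block with

$$
\begin{aligned}
&(1,v_0,\dots,s,1),\quad(1,a,s,1),\quad(2,b,s,\dots,v_{2k},2)&&\text{if }\sigma=1,\\
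&(1,v_0,\dots,s,a,1),\quad(2,b,s,2),\quad(2,s,\dots,v_{2k},2)&&\text{if }\sigma=-1.
\end{aligned}
$$

Each customer $u$ has $\zeta_u$ visits, and all joined pairs are compatible. By Property 1, $X_\sigma$ is the vector of a solution with $K_0$ full vehicles.

**The repaired points are essential.** Give the edges $\{\nu(i),i\}$ weight zero. For each switch $v_t$, give $\{1,v_t\}$ the positive weight $\omega_t=2k+\sigma t$. This covers all depot edges used by $X_\sigma$. Give every other depot edge a weight exceeding the total weight of $X_\sigma$.

Consider a solution with $K_0$ routes that covers the same two trees and has weight at most that of $X_\sigma$. It uses none of the heavily weighted edges. Label each tree edge with the depot of its route. The edge at a leaf $u$ has label $\nu(u)$, so $e_0$ has label 1 and $e_{2k-1}$ has label 2. No route of depot 2 ends at a collector, so the two spine edges at a collector have equal labels.

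At a switch $v_t$, Property 1 and (1a) give $x_{1v_t}+x_{2v_t}+2y_{v_t}=2$. Moreover, $x_{dv_t}$ has the parity of the number of tree edges at $v_t$ with label $d$. There are three cases for the labels of $(e_{t-1},e_t)$.

- If they are equal, then $x_{1v_t}=x_{2v_t}=1$.
- If they are $(2,1)$, then $x_{1v_t}=2$ by (c).
- If they are $(1,2)$, then one of the pairs in (a) and (b) must be joined. This requires $\alpha<t<\beta$ and gives $(x_{1v_t},x_{2v_t})=(1+\sigma,1-\sigma)$.

Let the label change at the switches with indices $t_1<\dots<t_{2j+1}$. The changes alternate, beginning with $(1,2)$. The weight of the block is therefore

$$\sum_{\text{switches }v_t}\omega_t+\sigma\omega_{t_1}+\sum_{i=1}^j\big(\omega_{t_{2i}}+\sigma\omega_{t_{2i+1}}\big).$$

Every term of the last sum is positive. This is clear for $\sigma=1$, and for $\sigma=-1$ the term equals $t_{2i+1}-t_{2i}$. Also, $\sigma\omega_{t_1}=2k\sigma+t_1$ with $t_1\ge\alpha+1$. The weight can thus be as small as that of $X_\sigma$ only if $j=0$ and $t_1=\alpha+1$ in both blocks.

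The solution then agrees with $X_\sigma$ at all switches, and it clearly does so at all leaves. At a collector $u$ with $j_u$ mobile customers, we have $x_{1u}+2y_u=j_u$. None of the $j_u$ edges to mobile customers can be joined, so $x_{1u}=j_u$ and $y_u=0$. The vector is therefore $X_\sigma$, which is essential by Lemma 2.

By (7) and Lemma 1, each of the $A(k,L)$ points $p(f)$ with $f$ balanced needs its own inequality. □

For Theorem 5, define a *piece* as a triple $(S,U,T)$ with $\emptyset\ne U\subseteq S\subseteq C$ of one of two kinds. In the first, $U=S$ and $T$ is a tree on $S$. In the second, $T$ is a tree on $U\cup\{r\}$ in which $r\in S\setminus U$ is a leaf.

The piece *occurs* in an integer point of (1) if $S$ is the node set of one of its trees and $T$ consists of all its customer edges that meet $U$. At such integer points, the expression

$$\Delta(x)=|S|-1-x(E(S))+x(\delta_C(S))+\sum_{e\in T}(1-x_e)+x\big((E(U)\cup\delta_C(U))\setminus T\big)$$

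is a nonnegative integer, and it vanishes exactly when the piece occurs.

If the piece occurs, one side of each edge of $T$ is a known subset of $U$. The piece thus determines all loads at nodes of $U$ with respect to $q^S$. Call it *regular* if none of these loads is zero. For a regular piece and a labeling $\gamma:T\to D$, define $\xi^\gamma\in\mathbb Z^{D\times U}$ by

$$\xi^\gamma_{du}=\operatorname{def}_u(\{e\in T:u\in e,\ \gamma(e)=d\}).$$

**Lemma 4.** *Every integer point in the convex hull of the vectors $\xi^\gamma$ is one of these vectors.*

*Proof.* Root $T$ at $r$, or at any node if $U=S$. Consider a convex combination with positive coefficients on at least two labelings. Choose an edge $e$ farthest from the root on which these labelings do not all agree, and let $u\in U$ be its lower end. They agree on all other edges at $u$.

Let $d$ be the label of $e$ in some but not all of them. The coordinate $\xi^\gamma_{du}$ then takes exactly two values, of the form $\operatorname{def}_u(A)$ and $\operatorname{def}_u(A\cup\{e\})$. These differ by one, so the combination is not integer. □

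*Proof of Theorem 5.* We associate inequalities with each piece. For a piece that is not regular, take $\Delta(x)\ge1$.

For a regular piece, take $|z_u-\zeta_u|\le M\Delta(x)$ for all $u\in U$. In addition, consider the nonnegative vectors $\xi\in\mathbb Z^{D\times U}$ with $\sum_d\xi_{du}\le\deg_T(u)$ for all $u\in U$. There are at most $(m+1)^{2n}$ of them. If such a vector is not of the form $\xi^\gamma$, Lemma 4 provides an inequality $\sum_{d,u}a_{du}\xi_{du}\le a_0$ that it violates and all $\xi^\gamma$ satisfy. For each such vector, take

$$\sum_{d\in D,\,u\in U}a_{du}x_{du}\le a_0+M\Delta(x).$$

Each piece contributes $2^{O(n)}$ inequalities. For large $M$, all normal solutions satisfy them by (4). Adding any of them to (1) thus gives a safe system.

Conversely, suppose that a piece occurs in an integer point of (1) that satisfies the inequalities of this piece. Then the piece is regular and $z_u=\zeta_u$ on $U$. By (1e), the depot edges at $U$ form one of the vectors considered above, so they form some $\xi^\gamma$.

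For an exact system, use all pieces with $U=S$. There are at most $2^nn^n$ of them. At an integer point, every tree occurs as such a piece, so Lemma 3 applies.

For a depot-consistent system, use all pieces with $|U|\le n/2$. There are at most $4^nn^2n^{n/2}$ of them. Consider an integer point of this system. Each of its trees with at most $n/2$ nodes occurs as one of these pieces. At most one tree is larger. That tree has a centroid $r$, that is, a node whose branches each contain at most half of its nodes. Each branch, together with its edge to $r$, occurs as one of the chosen pieces.

These pieces partition the forest edges, so their labelings combine into one labeling. For a depot $d$, let $G_d$ be the multigraph formed by the forest edges with label $d$ and the depot edges at $d$. Since $\operatorname{def}_u(A)\equiv|A|\pmod 2$, every customer other than $r$ has even degree in $G_d$. Depot $d$ has even degree by (1b). Hence $r$, if present, has even degree too.

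Each $G_d$ therefore decomposes into cycles, where two parallel edges count as a cycle. The customer edges form a forest, so every such cycle contains $d$, and it contains no other depot. □

*Proof of Corollary 2.* Theorem 5 gives both upper bounds. The lower bound on $\operatorname{ex}(n,m)$ follows from Theorem 1 with the parameters used for Corollary 1.

For $\operatorname{dc}(n,m)$, take $L=\lceil\ln n\rceil$ and the largest $k$ with $2k(L+4)-2\le n$. Then $kL=n/2-o(n)$ and $\ln k=(1-o(1))\ln n$. Theorem 4 and (5) give $\operatorname{dc}(n,m)\ge n^{n/2-o(n)}$. □
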